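\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{url}
\usepackage[letterpaper, margin=1in]{geometry}

\title{A short proof of the additive complexity lower bounds\\ for the fast Hough transform and strip patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\patset}{\mathcal}

\begin{document}

\maketitle

\begin{abstract}
Khanipov proved that circuits using only additions, or only the boolean $\vee$, need $\Omega(n^2\log n)$ operations on an $n\times n$ image for two discrete Radon transforms: the fast Hough transform, and summation over $\Theta(n^2)$ strip patterns of fixed width and density with total size $\Omega(n^3)$. We give a short self-contained proof of both bounds, in which a single count over the edges of a circuit replaces the theorem imported from circuit complexity. The count also gives the exact constant. For the cyclic fast Hough transform patterns of one slope range, on an image of width $w\geqslant2$ and height $h=2^d\geqslant2$, exactly $wh\log_2h$ binary operations are necessary and sufficient in this model.
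\end{abstract}

\section{Introduction}

The Radon transform records the integrals of a function on the plane along straight lines. For a digital image, each line is replaced with a set of pixels, called a pattern, and each integral with a sum. The classical Hough transform~\cite{duda} can be written with patterns obtained by rounding:
\begin{equation}\label{hough}
y=\left[\frac{e}{n-1}\,x\right]+b,\qquad e=0,\dots,n-1,\quad b\in\mathbb{Z}.
\end{equation}
On an $n\times n$ image, summing these patterns one at a time costs $\Theta(n^3)$ additions. The fast Hough transform (FHT)~\cite{bradyyong,gotz,brady} uses recursively built patterns instead, and their shared parts bring the cost down to $O(n^2\log n)$.

Khanipov~\cite{khanipov} showed that $\Omega(n^2\log n)$ operations are necessary when only additions, or only disjunctions, are available. His result covers the FHT and a class of strip patterns modelled on~(\ref{hough}). The proof has three parts. The rectangle-area bound of Jukna and Sergeev~\cite[theorem 3.12]{CLB} is quoted without proof. Its parameter, the largest area of an all-ones submatrix of the pattern--pixel incidence matrix, is then estimated for the FHT by an induction with three cases. For strips it is estimated by trigonometry, a lattice point count around a rhombus and a further case distinction. We know of no other published proof.

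Here we prove the same theorems from the definitions, with three short lemmas. The first charges triples (pixel, pattern, power of two) to the edges of a circuit and needs only the inequality $m+1\leqslant2^m$. The second compares the binary digits of row numbers with the binary parameters of an FHT pattern. The third reads off the slope of a strip from two of its pixels. For the FHT the resulting lower bound is larger than that of~\cite{khanipov}, and it meets the upper bound when the image height is a power of two.

The first lemma builds on known ideas. Charging a matrix entry to an edge at which the number of contributing inputs passes a threshold is the standard way to prove Nechiporuk's bound for matrices without large all-ones submatrices; see Mehlhorn~\cite{mehlhorn}, Pippenger~\cite{pippenger} and~\cite[chapter 3]{CLB}. We use all thresholds $2^k$ together and observe that an edge gains nothing by passing several of them. The closest earlier statement, besides the area bound, is Sergeev's bound for matrices without all-ones submatrices of certain power-of-two shapes~\cite{sergeev}. Its proof rests on an auxiliary $n\log n$ inequality for the weight of a binary graph with $n$ leaves, and our count needs no such inequality. The principle behind the third lemma, that strips with different slopes have a short intersection, is taken from~\cite{khanipov}.

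Section~\ref{images} describes the model and proves the counting lemma. Sections~\ref{FHT} and~\ref{strips} treat the FHT and strip patterns, and section~\ref{conclusion} lists what remains open.

\section{Image patterns and complexity}\label{images}

We work in the model of~\cite{khanipov}. An image has $h$ rows and $w\geqslant2$ columns of {\slshape pixels}, both numbered from zero. A {\slshape pattern} is a non-empty set of pixels, and a {\slshape pattern set} $\patset{T}$ is a non-empty collection of distinct patterns. Its {\slshape volume} is $V(\patset{T})=\sum_{T\in\patset{T}}|T|$. Pixel values are summed either in $(\mathbb{N},+)$, where $\mathbb{N}=\{0,1,2,\dots\}$, or in $(\{0,1\},\vee)$.

A {\slshape circuit} is a directed acyclic graph whose sources are the pixels. Every other node is a {\slshape gate} and sums the values on its incoming edges. The circuit {\slshape computes} $\patset{T}$ if for each $T\in\patset{T}$ it has an output node whose value is always the sum over $T$.

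\begin{definition}
$\mathrm{SUM}(\patset{T})$ and $\mathrm{OR}(\patset{T})$ are the least numbers of edges in a circuit computing $\patset{T}$ with $+$ and with $\vee$, respectively. $\mathrm{SUM2}(\patset{T})$ and $\mathrm{OR2}(\patset{T})$ are the least numbers of gates when every gate has at most two incoming edges.
\end{definition}

Throughout, $L$ is either $\mathrm{SUM}$ or $\mathrm{OR}$, and $L2$ is the corresponding gate count. A circuit with $g$ such gates has at most $2g$ edges, so
\begin{equation}\label{gates}
L(\patset{T})\leqslant2\,L2(\patset{T}).
\end{equation}

For a node $v$, let $P_v$ be the set of pixels from which $v$ can be reached. These sets can only grow along a path. If a pixel $p$ has value $1$ and all others have value $0$, then for either operation the value at $v$ is non-zero exactly when $p\in P_v$. Hence $P_v=T$ at the output of a pattern $T$.

\begin{lemma}\label{counting}
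Let $A>0$. Suppose that for every integer $k\geqslant0$, each set of more than $2^k$ pixels is contained in at most $A/2^k$ patterns of $\patset{T}$. Then
$$
L(\patset{T})\geqslant\frac1A\sum_{T\in\patset{T}}|T|\,\lceil\log_2|T|\rceil.
$$
\end{lemma}

\begin{proof}
The sum on the right counts the triples $(p,T,k)$ with $p\in T\in\patset{T}$ and $1\leqslant2^k<|T|$. Take a circuit computing $\patset{T}$. Along a path from $p$ to the output of $T$, the set $P_v$ grows from $\{p\}$ to $T$. So some edge $u\to v$ satisfies
$$
p\in P_u,\qquad P_v\subseteq T,\qquad |P_u|\leqslant2^k<|P_v|.
$$
Charge the triple to one such edge.

Now fix a charged edge $u\to v$, and let $a,a+1,\dots,a+m$ be the integers $k$ with $|P_u|\leqslant2^k<|P_v|$. A triple charged to this edge has $m+1$ choices of $k$. It has at most $2^a$ choices of $p$, because $|P_u|\leqslant2^a$, and at most $A/2^{a+m}$ choices of $T$, because $|P_v|>2^{a+m}$. Thus each edge receives at most $A(m+1)/2^m\leqslant A$ triples.
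\end{proof}

\section{Fast Hough transform}\label{FHT}

As in~\cite{khanipov}, we take one of the four symmetric slope ranges, with patterns running upwards and to the right and with columns counted modulo $w$. A pattern of height $1$ is a pixel of row $0$. A pattern of height $2^{l+1}$ is a pattern of height $2^l$ followed by a copy of itself. The copy starts $s_l\in\{0,1\}$ columns to the right of the top pixel of the original.

So the horizontal steps between consecutive rows of a pattern of height $2^l$ spell the word $W_l$, where
$$
W_0\text{ is empty},\qquad W_{l+1}=W_l\,s_l\,W_l.
$$
For example, $W_3=s_0s_1s_0s_2s_0s_1s_0$. Call the rows $q2^l,\dots,(q+1)2^l-1$, for an integer $q$, a {\slshape block of order} $l$. By the recursion, the steps inside every such block spell $W_l$.

Let $h\geqslant2$ (for $h=1$ there is nothing to add), and put $d=\lceil\log_2h\rceil$. The pattern set $\patset{H}_{h,w}$ consists of the patterns of height $2^d$ cut down to the first $h$ rows. A pattern is specified by its starting column and the bits $s_0,\dots,s_{d-1}$. Each $s_l$ appears as the step into row $2^l<h$, and $w\geqslant2$, so different parameters give different patterns. Therefore $\patset{H}_{h,w}$ has $w2^d$ patterns, each with $h$ pixels.

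\begin{lemma}\label{fht_lemma}
For every integer $k\geqslant0$, a set $P$ of more than $2^k$ pixels is contained in at most $2^{d-k-1}$ patterns of $\patset{H}_{h,w}$.
\end{lemma}

\begin{proof}
We may assume that some pattern contains $P$, so the pixels of $P$ lie in different rows. For each pair of these rows, mark the highest binary position in which their numbers differ. Let $K\subseteq\{0,\dots,d-1\}$ be the set of marked positions. The rows of $P$ are distinguished by their digits in $K$, so $2^{|K|}\geqslant|P|>2^k$ and $|K|\geqslant k+1$.

Two pixels that mark a position $l$ lie in opposite halves of one block of order $l+1$. The steps between them therefore include the middle letter $s_l$ of $W_ls_lW_l$ once, and otherwise only letters from $s_0,\dots,s_{l-1}$. In every pattern containing $P$, these steps add up modulo $w$ to the difference between the columns of the two pixels. Since $w\geqslant2$, this determines $s_l$ from $s_0,\dots,s_{l-1}$.

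Choosing the bits in order, we thus have at most $2^{d-|K|}\leqslant2^{d-k-1}$ possibilities. Once they are chosen, any pixel of $P$ fixes the starting column.
\end{proof}

\begin{theorem}\label{fht_theorem}
For $w,h\geqslant2$, $d=\lceil\log_2h\rceil$ and $L\in\{\mathrm{OR},\mathrm{SUM}\}$,
$$
2whd\leqslant L(\patset{H}_{h,w})\leqslant2w2^dd,\qquad\qquad whd\leqslant L2(\patset{H}_{h,w})\leqslant w2^dd.
$$
In particular, all four complexities of $\patset{H}_{n,n}$ are $\Theta(n^2\log n)$. If $h$ is a power of two, then $L(\patset{H}_{h,w})=2wh\log_2h$ and $L2(\patset{H}_{h,w})=wh\log_2h$.
\end{theorem}

\begin{proof}
By lemma~\ref{fht_lemma}, lemma~\ref{counting} applies with $A=2^{d-1}$ and gives
$$
L(\patset{H}_{h,w})\geqslant\frac{w2^d\cdot hd}{2^{d-1}}=2whd.
$$

For the upper bound we recall the FHT algorithm~\cite{bradyyong,brady}. For $l=1,\dots,d$, compute the sums over the restrictions of all patterns to the blocks of order $l$. There are at most $2^{d-l}$ blocks. Each has at most $w2^l$ restrictions, given by a starting column and $s_0,\dots,s_{l-1}$. Each sum is obtained from the two half-blocks with one gate, or with none if the upper half is outside the image. Hence $L2(\patset{H}_{h,w})\leqslant w2^dd$. The other two inequalities follow from~(\ref{gates}).
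\end{proof}

This contains theorems 3.7 and 3.9 of~\cite{khanipov}. The upper bounds there are the same. The lower bounds are $(\log_38)\,w\underline h\log_2\underline h$ for edges and half of that for gates, where $\underline h=2^{\lfloor\log_2h\rfloor}\leqslant h$ and $\log_38\approx1.89<2$.

For $h=2^d$, the exact gate count could also be reached by combining the area estimate of~\cite{khanipov} with the weight inequality of~\cite{sergeev}, although we have not seen this recorded. The exact edge count is larger than what the area bound gives.

\section{Strip patterns}\label{strips}

Identify the pixels of an $n\times n$ image, $n\geqslant2$, with the points $(x,y)\in\{0,\dots,n-1\}^2$. A {\slshape strip of width $C$ and slope $a$} is the set of points within distance $C/2$ of a line $y=ax+b$. The slopes $e/(n-1)$ with $e=0,\dots,n-1$ are called {\slshape admissible}.

\begin{definition}\label{strip_def}
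A pattern set $\patset{L}$ is a strip pattern set of width $C>0$ and density $Q$ if each pattern can be assigned a strip of width $C$ and admissible slope containing it, in such a way that no pixel belongs to more than $Q$ patterns with the same assigned slope.
\end{definition}

Definition 4.5 of~\cite{khanipov} imposes the density condition on every choice of covering strips, while we need it for only one. Every strip pattern set in the sense of that paper is therefore covered.

\begin{lemma}\label{strip_lemma}
Let $\patset{L}$ be a strip pattern set of width $C$ and density $Q$ on an $n\times n$ image, and put $B=2C+1$. Then a non-empty set $P$ of pixels is contained in at most $3B^2Qn/|P|$ patterns of $\patset{L}$.
\end{lemma}

\begin{proof}
We may assume that some pattern contains $P$. Let $(x,y)$ and $(x',y')$ be a leftmost and a rightmost pixel of $P$, and let $D=x'-x+1\leqslant n$. The points of a strip of slope $a\in[0,1]$ are within vertical distance $\frac C2\sqrt{1+a^2}\leqslant C$ of its line. So $P$ has at most $B$ pixels in each column, and $|P|\leqslant BD$.

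For the same reason, the slope $a$ assigned to any pattern containing $P$ satisfies
$$
|y'-y-aD|\leqslant|y'-y-a(x'-x)|+a\leqslant B.
$$
This confines $a$ to an interval of length $2B/D$, which holds at most $2B(n-1)/D+1\leqslant3Bn/D$ admissible slopes. Each slope accounts for at most $Q$ patterns containing $P$. Their total number is at most $3BQn/D\leqslant3B^2Qn/|P|$.
\end{proof}

\begin{theorem}\label{strip_theorem}
For a strip pattern set $\patset{L}$ of width $C$ and density $Q$ on an $n\times n$ image and $L\in\{\mathrm{OR},\mathrm{SUM}\}$,
$$
2\,L2(\patset{L})\geqslant L(\patset{L})\geqslant\frac{V(\patset{L})}{3(2C+1)^2Qn}\,\log_2\frac{V(\patset{L})}{|\patset{L}|}.
$$
In particular, if strip pattern sets $\patset{L}_n$ on $n\times n$ images have fixed width and density, $|\patset{L}_n|=O(n^2)$ and $V(\patset{L}_n)=\Omega(n^3)$, then all four complexities of $\patset{L}_n$ are $\Omega(n^2\log n)$.
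\end{theorem}

\begin{proof}
By lemma~\ref{strip_lemma}, lemma~\ref{counting} applies with $A=3(2C+1)^2Qn$. Convexity of $t\log_2t$ gives $\sum_{T\in\patset{L}}|T|\log_2|T|\geqslant V(\patset{L})\log_2(V(\patset{L})/|\patset{L}|)$. The first inequality is~(\ref{gates}).
\end{proof}

This contains theorem 4.13 of~\cite{khanipov}. As an example, take the distinct non-empty intersections of the lines~(\ref{hough}) with the image, and assign to each the strip around one line that produces it. Lines with the same $e$ are disjoint, so $C=Q=1$ will do. There are at most $2n^2$ patterns. The $n(n+1)/2$ patterns with $0\leqslant b\leqslant n-1-e$ are distinct and have $n$ pixels each, so the volume is at least $n^3/2$. Hence the classical Hough transform needs $\Omega(n^2\log n)$ operations in this model.

\section{Conclusion}\label{conclusion}

Both lower bounds of~\cite{khanipov} follow from one count, because for both kinds of patterns a large set of pixels lies in proportionally few of them. For one slope range and heights that are powers of two, the count shows that the FHT algorithm cannot be shortened by a single operation.

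For other heights, the bounds of theorem~\ref{fht_theorem} differ by the factor $2^d/h<2$, and we have not determined the exact value. For the classical Hough transform the gap is much wider: known upper bounds include $O(n^3/\log n)$~\cite{ensemble} and $O(n^{8/3})$~\cite{nikolaev}. Finally, the proof uses the fact that a pixel which reaches an output must belong to its pattern, so it says nothing about circuits with subtraction.

\end{document}
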